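# When Is Geometric Sparse Coding in Wasserstein Space Exactly $K$-means?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Geometrically regularized Wasserstein dictionary learning balances barycentric reconstruction against a locality penalty of weight $\rho$, and it resembles Wasserstein $K$-means when $\rho$ is large. We show that the two problems coincide at a finite value of $\rho$ that depends only on the size of the problem. For $n$ measures and $m$ atoms they have the same solutions once $\rho>n-m+1$, in every dimension and with no separation or regularity assumption. This threshold is optimal when $n-m$ is odd, and within $1/(n-m+1)$ of optimal otherwise. Below it, sparsity is governed by $n/\rho$. We bound the average effective sparsity of the learned coefficients in every dimension, with an asymptotically sharp constant. The exact number of nonzero coefficients obeys a bound of the same order on the line. In the plane it does not: when $\rho$ is any fixed fraction of the threshold, optimal solutions can be forced to use every atom for a single measure.

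## 1 Introduction

Many methods in signal processing summarize data by a small set of prototypes. Clustering replaces each observation by one prototype, while dictionary learning combines several. When the observations are probability measures, these two approaches become Wasserstein $K$-means (Zhuang et al., 2022) and Wasserstein dictionary learning (WDL) (Schmitz et al., 2018), which combines prototypes through barycenters.

Mueller et al. (2022) connected the two with a *geometric sparse regularizer*. Given data $\mu_1,\dots,\mu_n$, they seek atoms $\mathcal D=(\mathcal D_1,\dots,\mathcal D_m)$ and a matrix $\Lambda=(\lambda_{ij})$, whose rows $\boldsymbol\lambda_i$ are probability vectors, minimizing
$$
\mathcal F_\rho(\mathcal D,\Lambda)=\sum_{i=1}^n W_2^2\big(\mathrm{Bary}(\mathcal D,\boldsymbol\lambda_i),\mu_i\big)+\rho\,\mathcal R(\mathcal D,\Lambda),
\qquad
\mathcal R=\sum_{i,j}\lambda_{ij}W_2^2(\mathcal D_j,\mu_i).
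\tag{1}
$$
They observe that $\mathcal R$ alone is minimized by nearest-atom assignments, and they describe (1) as interpolating between WDL and $K$-means.

This paper asks whether the interpolation ever arrives. *Is (1) exactly $K$-means at a finite $\rho$, and how sparse are its solutions before that happens?*

For a fixed dictionary, no finite $\rho$ suffices. The datum $\delta_0$ prefers the weights $(\frac12,\frac12)$ on the atoms $\delta_{-1},\delta_1$ for every $\rho$. The answer changes when the dictionary is learned, because an atom can move toward a datum that commits to it.

**Summary of Contributions:** We prove that (1) is exactly Wasserstein $K$-means for $\rho>n-m+1$ (Theorem 1), and that this threshold is essentially optimal (Proposition 1). For smaller $\rho$, we bound the effective sparsity of the learned coefficients in every dimension (Theorem 2) and their exact sparsity on the line (Theorem 3). We then show that exact sparsity can fail completely in the plane (Theorem 4). The positive results all follow from one inequality for randomized rounding (Proposition 2). To our knowledge, Theorems 1 and 2 are new even for Euclidean data, which is the case of Dirac masses.

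**Notations and Preliminaries:** All measures are probability measures on $\mathbb R^d$ with finite second moment, and the atoms range over all such measures. We assume $2\le m<n$ and $\rho>0$. The data may contain repetitions. The probability simplex is $\Delta^m$, and a row is *binary* if it is a vertex $\mathbf e_j$ of $\Delta^m$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for an $L^2$ norm. Given $(\mathcal D,\Lambda)$, set
$$
w_{ij}=W_2(\mathcal D_j,\mu_i),\qquad N_j=\sum_i\lambda_{ij},\qquad V_i=\min_\nu\sum_j\lambda_{ij}W_2^2(\mathcal D_j,\nu),\qquad \mathcal V=\sum_iV_i .
$$
We call $N_j$ the *load* of atom $j$. Note that $0\le\mathcal V\le\mathcal R$, and that $V_i=0$ exactly when all atoms used by row $i$ coincide.

## 2 Background and Related Work

**Classical Dictionary Learning and Clustering:** The Euclidean version of (1) is the $K$-Deep Simplex objective of Tasissa et al. (2023). For a *fixed* dictionary in general position in $\mathbb R^d$, Mueller et al. (2024) prove that optimal rows have at most $d+1$ nonzero entries, and that they identify a Delaunay simplex when $\rho$ is small. That bound has no content in an infinite-dimensional space. Our bounds do not involve the dimension and use instead that the dictionary is learned.

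Several earlier ideas are close to ours. Moving a single point between clusters and recentering is Hartigan's method, whose stable partitions have a margin (Telgarsky and Vattani, 2010). Our extremal example makes that margin tight. Randomized rounding is due to Raghavan and Thompson (1987), and Blömer et al. (2016) apply it to fuzzy $K$-means. Exact penalties for binary variables go back to Raghavachari (1969), with thresholds that depend on the instance.

**Optimal Transport:** We use the following standard facts (Ambrosio et al., 2005; Santambrogio, 2015).

- Optimal plans exist, and plans with a common marginal can be glued.
- Any two points $(x,y),(x',y')$ in the support of an optimal plan satisfy $\langle x-x',y-y'\rangle\ge0$.
- Any two measures are joined by a constant-speed geodesic, the McCann interpolation.
- For $d=1$, quantile functions identify Wasserstein space isometrically with a closed convex cone in $L^2(0,1)$.

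A barycenter $\mathrm{Bary}(\mathcal D,\boldsymbol\lambda)$ is a minimizer of $\nu\mapsto\sum_j\lambda_jW_2^2(\mathcal D_j,\nu)$. One always exists (Agueh and Carlier, 2011). On the line it is the weighted average of the quantile functions. For $d\ge2$ it need not be unique or depend continuously on the atoms (see Carlier et al., 2024). Our results hold for every rule that selects a barycenter in (1). Mallery et al. (2026) study sparse dictionary learning with linearized transport, whereas we keep the true barycenters.

**Wasserstein $K$-means:** For $C\subset\{1,\dots,n\}$ let $\mathrm{cost}(C)=\min_\nu\sum_{i\in C}W_2^2(\nu,\mu_i)$. Let $K_m$ be the least total cost of a partition into at most $m$ clusters. A *$K$-means solution* is a pair $(\mathcal D,\Lambda)$ with binary rows and $\mathcal R=K_m$. Such pairs exist, and they satisfy $\mathcal F_\rho=(1+\rho)K_m$.

## 3 The $K$-means Threshold for Geometric Sparse Regularization

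Throughout, let
$$\rho_0=n-m+1 .$$
The proofs of the theorems appear in the appendices.

**Exact Equivalence with Wasserstein $K$-means:** Our main result is an inequality that holds for every dictionary and every coefficient matrix.

**Theorem 1.** *For all data and all $(\mathcal D,\Lambda)$,*
$$
\mathcal F_\rho(\mathcal D,\Lambda)\ \ge\ (1+\rho)K_m+\frac{\rho-\rho_0}{1+\rho_0}\,\mathcal V .
\tag{2}
$$
*In particular, if $\rho\ge\rho_0$, every $K$-means solution minimizes $\mathcal F_\rho$. If $\rho>\rho_0$ and the data contain at least $m$ distinct measures, there are no other minimizers.*

For $\rho>\rho_0$, inequality (2) also covers approximate minimizers, since it bounds $\mathcal V$ by a multiple of the optimization error. The next result, proved in Section 5.1, shows that $\rho_0$ is the right threshold.

**Proposition 1.** *For all $2\le m<n$ there are $n$ Dirac masses on a line for which $\inf\mathcal F_\rho<(1+\rho)K_m$ in the following range: all $\rho<\rho_0$ if $\rho_0$ is even, and all $\rho\le\rho_0-1/\rho_0$ if $\rho_0$ is odd.*

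**Effective Sparsity Below the Threshold:** For $\boldsymbol\lambda\in\Delta^m$ define
$$
\sigma(\boldsymbol\lambda)=1+\Big(\sum_j\sqrt{\lambda_j(1-\lambda_j)}\Big)^2 .
$$
By Cauchy–Schwarz, $\sigma(\boldsymbol\lambda)$ is at most the number of nonzero entries, with equality when those entries are equal. Conversely, the mass outside the $k$ largest entries is at most $(\sigma(\boldsymbol\lambda)-1)/(2k)$; see Appendix C.

**Theorem 2.** *Suppose $\mathcal F_\rho(\mathcal D,\Lambda)\le(1+\rho)K_m$, as holds for every minimizer. With $w_i=\min_jw_{ij}$,*
$$
\sum_i w_i^2\,\big(\sigma(\boldsymbol\lambda_i)-1\big)\ \le\ \frac{n+m-2}{\rho}\,K_m\ \le\ \frac{n+m-2}{\rho}\sum_iw_i^2 .
$$

Thus the mean effective sparsity, weighted by squared distance to the dictionary, is at most $1+(n+m-2)/\rho$.

**Exact Sparsity on the Line:** Call atom $j$ *shared* if $0<\lambda_{ij}<1$ for some $i$. A row that is not binary uses only shared atoms.

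**Theorem 3.** *Let $d=1$, and suppose the data contain at least $m$ distinct measures. Then $\mathcal F_\rho$ has a minimizer, and in every minimizer each shared atom has load*
$$N_j>\frac{\rho^2}{4(1+\rho)} .$$
*Hence every row is binary or has fewer than $4n(1+\rho)/\rho^2$ nonzero entries.*

**Exact Sparsity Fails in the Plane:** When $\rho\approx cn$, Theorem 3 allows about $4/c$ nonzero entries, whatever the value of $m$. Part (a) below shows that the order $1/c$ is attained. Part (b) shows that no such bound holds for $d\ge2$.

**Theorem 4.** *Fix $m$ and $c\in(0,1)$, and let $n\to\infty$ with $\rho/n\to c$. Suppose that either*

*(a) $d=1$ and $(m-1)c<1$, or*

*(b) $d\ge2$ and $m\ge3$.*

*Then there are $\delta_0>0$ and data sets of $n$ finitely supported measures with the following property. If $\mathcal F_\rho(\mathcal D,\Lambda)\le\inf\mathcal F_\rho+o(1)$, then for all large $n$ some row of $\Lambda$ has all $m$ entries at least $\delta_0$. In case (a), this row tends to $(1/m,\dots,1/m)$.*

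For $d\ge2$ and fixed $m\ge 3$, the worst-case number of nonzero entries therefore jumps from $m$ to $1$ as $\rho/n$ crosses $1$. The data in (a) also show that the constant in Theorem 2 is asymptotically sharp.

## 4 Proposed Rounding Algorithm

The following procedure turns any pair $(\mathcal D,\Lambda)$ into a clustering.

> **Algorithm 1 (Round and Recenter).**
> 1. Independently for each $i$, place $i$ in cluster $C_j$ with probability $\lambda_{ij}$.
> 2. For each nonempty $C_j$, replace $\mathcal D_j$ by an equal-weight barycenter of $\{\mu_i\}_{i\in C_j}$.
> 3. Output the new atoms and the binary assignment matrix.

Step 1 preserves $\mathcal R$ in expectation but gives up the benefit of barycentric reconstruction. Step 2 lowers the cost. To compare the two effects, set
$$
H_{ij}=N_j+1-2\lambda_{ij},\qquad \Gamma_{ij}=\frac{\lambda_{ij}(1-\lambda_{ij})}{H_{ij}}\,w_{ij}^2,
$$
with $\Gamma_{ij}=0$ if $\lambda_{ij}\in\{0,1\}$. Note that $H_{ij}\ge1-\lambda_{ij}$.

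**Proposition 2.** *For all $(\mathcal D,\Lambda)$:*

*(a) $\mathcal F_\rho\ge(1+\rho)\mathcal R-\mathcal V$.*

*(b) $\mathbb E\,\mathrm{cost}(C_j)\le\sum_i(\lambda_{ij}w_{ij}^2-\Gamma_{ij})$ for each $j$.*

*(c) If $M\ge N_j+\max\{1,N_l\}$ for all $j\ne l$, then $V_i\le M\sum_j\Gamma_{ij}$ for each $i$.*

**Corollary 1.** *If every load is at most $(1+\rho)/2$, then Algorithm 1 does not increase $\mathcal F_\rho$ in expectation. In particular, $\mathcal F_\rho(\mathcal D,\Lambda)\ge(1+\rho)K_m$.*

*Proof.* The largest load exceeds $1$, so (c) applies with $M=1+\rho$. By (b) and (c), the expected objective of the output is at most $(1+\rho)\mathcal R-\mathcal V$. Now apply (a). ∎

Solutions with equal loads therefore cannot beat $K$-means once $\rho\ge 2n/m-1$.

## 5 Examples

### 5.1 A Point Between Two Clusters

We prove Proposition 1. Let $p=\lfloor\rho_0/2\rfloor$, $q=\lceil\rho_0/2\rceil$, $a=\sqrt{1+1/p}$ and $b=\sqrt{1+1/q}$. Take $p$ copies of $\delta_{-a}$, one copy of $\delta_0$, $q$ copies of $\delta_b$, and the $m-2$ masses $\delta_{10},\delta_{20},\dots$.

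There are $m+1$ locations, so some atom is nearest to two of them. Serving groups of sizes $p',q'$ at distance $\ell$ with one atom costs at least $p'q'\ell^2/(p'+q')$, by the triangle inequality. This equals $1$ for the pairs $\{-a,0\}$ and $\{0,b\}$, and is larger for all other pairs. Hence $K_m=1$. It is attained by atoms at $-1/a,\ b,\ 10,\ 20,\dots$, with $\delta_0$ assigned to the first.

Now move weight $\varepsilon$ in the row of $\delta_0$ to the atom at $b$. The derivative of $\mathcal F_\rho$ at $\varepsilon=0$ is
$$
(b+1/a)\,\big[\rho\,(b-1/a)-2/a\big],
$$
which is negative exactly when $\rho<2/(ab-1)$. If $q=p$, this bound is $2p=\rho_0$. If $q=p+1$, it is $p+\sqrt{p(p+2)}$, which exceeds $\rho_0-1/\rho_0$. ∎

### 5.2 A Shared Fixed Support

The algorithm of Mueller et al. (2022) restricts all measures to a fixed finite set. Under that restriction there is no finite threshold. Take the support $\{-1,0,1\}$, the three Dirac masses as data, and $m=2$. The restricted $K$-means value is $1$, so binary solutions cost at least $1+\rho$. The atoms $\delta_{\pm1}$, with weights $(\frac12,\frac12)$ for $\delta_0$, cost only $\rho$. Theorem 1 thus needs the atoms to move freely.

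### 5.3 Breaking a Tie in the Plane

This example explains the mechanism behind Theorem 4(b). Consider the uniform measures on the pairs $\pm(1,r)$ and $\pm(1,-r)$. At $r=1$ both matchings between them are optimal, which is the classical example of a non-unique barycenter. For $r$ slightly above $1$, their midpoint is $\pm(0,r)$. A small weight on a third, horizontal atom switches the matching, and the barycenter jumps to nearly $\pm(1,0)$.

A small coefficient can therefore buy a large improvement in reconstruction. Appendix D places $m-2$ such ties far apart, each of which can be broken by only one atom. Many copies of each atom in the data make it too expensive to break the ties by moving the atoms.

## 6 Conclusion

Geometrically regularized WDL reaches Wasserstein $K$-means at $\rho=n-m+1$ at the latest. Before that point, $n/\rho$ controls effective sparsity in every dimension. It controls exact sparsity on the line but not in the plane.

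**Future Work:** When $\rho_0$ is odd, we locate the optimal threshold only to within $1/\rho_0$. On the line with $\rho\approx cn$, our bounds on the largest possible row support are $\lceil1/c\rceil$ and about $4/c$. Our equivalence concerns global minimizers with exact transport. Local minimizers and entropic regularization remain to be understood.

## A Proof of Proposition 2

We start with the multi-marginal description of barycenters (Agueh and Carlier, 2011) and a standard consequence of it.

**Lemma 1.** *Let $B$ be a barycenter of $(\mathcal D,\boldsymbol\lambda)$, and let $V=\sum_j\lambda_jW_2^2(\mathcal D_j,B)$. There are random vectors $X_j\sim\mathcal D_j$ such that $\bar X=\sum_j\lambda_jX_j$ has law $B$ and each pair $(X_j,\bar X)$ is optimally coupled. Their joint law minimizes $\sum_j\lambda_j\|X_j-\bar X\|^2$ among all couplings of the atoms. Moreover, for every $\mu$,*
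$$
W_2^2(B,\mu)\ \ge\ \sum_j\lambda_jW_2^2(\mathcal D_j,\mu)-V .
\tag{3}
$$

*Proof.* Take $Y\sim B$, and couple each $X_j\sim\mathcal D_j$ and $Z\sim\mu$ optimally with $Y$. For any square-integrable $U$,
$$
\sum_j\lambda_j\|X_j-U\|^2=\sum_j\lambda_j\|X_j-\bar X\|^2+\|\bar X-U\|^2 .
$$
For any coupling of the atoms, the first term on the right is at least $V$, because the law of $\bar X$ is a candidate barycenter. For $U=Y$ the left side equals $V$. Hence $\bar X=Y$ and our coupling is minimal. Taking $U=Z$ gives (3). ∎

**Proof of (a).** Sum (3) over the rows.

**Proof of (b).** Fix $j$ and drop it from the notation. Take $X\sim\mathcal D_j$ and couple each $Y_i\sim\mu_i$ optimally with $X$. Regard $u_i=Y_i-X$ as fixed elements of $L^2$, so that $\|u_i\|=w_{ij}$.

Let $\xi_i$ be the indicator that $i\in C_j$, and put
$$
S=\sum_{i:\,0<\lambda_i<1}\frac{\xi_i-\lambda_i}{H_i}\,u_i .
$$
For each outcome of the $\xi_i$, using the law of $X+S$ as the center gives
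$$
\mathrm{cost}(C_j)\le\sum_i\xi_i\|u_i-S\|^2=\sum_i\xi_i\|u_i\|^2-2\Big\langle\sum_i\xi_iu_i,\,S\Big\rangle+|C_j|\,\|S\|^2 .
$$
The expected value of the inner product is $\sum_i\Gamma_i$. By independence, $\mathbb E\big[|C_j|(\xi_i-\lambda_i)(\xi_k-\lambda_k)\big]=0$ for $i\ne k$, while
$$
\mathbb E\big[|C_j|(\xi_i-\lambda_i)^2\big]=(N_j-\lambda_i)\lambda_i(1-\lambda_i)+\lambda_i(1-\lambda_i)^2=\lambda_i(1-\lambda_i)H_i .
$$
So the last term also has expectation $\sum_i\Gamma_i$, and (b) follows.

**Proof of (c).** Fix $i$ and drop it from the notation. A binary row has $V=0$, so assume the row is not binary. For $j$ in its support, put $\beta_j=M(1-\lambda_j)/H_j$. We must show that
$$V\le\sum_j\lambda_j\beta_jw_j^2 .$$
If every $\beta_j\ge1$, take $\nu=\mu_i$ in the definition of $V$.

Otherwise, say $\beta_1<1$. Set $T=M-N_1$, so that $T\ge1$ and $T\ge N_l$ for $l\ne1$. Define
$$
\beta=\frac{M\lambda_1}{M-H_1}=\frac{M\lambda_1}{T-1+2\lambda_1}.
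$$
The inequality $\beta_1<1$ is equivalent to $\beta>1$. The function $x\mapsto x/(T-1+2x)$ is nondecreasing for $x>0$, and $1-\lambda_l\ge\lambda_1$ for $l\ne1$. Therefore, for $l\ne 1$ in the support,
$$
\beta_l=\frac{M(1-\lambda_l)}{N_l-1+2(1-\lambda_l)}\ \ge\ \frac{M(1-\lambda_l)}{T-1+2(1-\lambda_l)}\ \ge\ \beta .
$$
Let $\nu$ be the point at time $s\in[0,1]$ on a geodesic from $\mu_i$ to $\mathcal D_1$. Then $W_2(\mathcal D_1,\nu)=(1-s)w_1$, and for $l\ne1$,
$$
W_2^2(\mathcal D_l,\nu)\le(w_l+sw_1)^2\le\beta w_l^2+\frac{\beta}{\beta-1}s^2w_1^2 .
$$
It follows that
$$
V\le\Big[\lambda_1(1-s)^2+\frac{(1-\lambda_1)\beta}{\beta-1}\,s^2\Big]w_1^2+\sum_{l\ne1}\lambda_l\beta_lw_l^2 .
$$
For $P,Q>0$, the minimum of $P(1-s)^2+Qs^2$ over $[0,1]$ is $(1/P+1/Q)^{-1}$. So the minimum of the bracket is
$$
\frac{\lambda_1(1-\lambda_1)}{1-\lambda_1/\beta}=\frac{M\lambda_1(1-\lambda_1)}{H_1}=\lambda_1\beta_1 . \qquad ∎
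$$

## B Proof of Theorem 1

If every load were at least $1$, Proposition 2(c) would apply with $M=n-m+2$. Smaller loads produce empty clusters, and the next lemma shows that these compensate for the larger value of $M$.

**Lemma 2.** *The ratio $K_k/(n-k)$ is nonincreasing for $1\le k<n$.*

*Proof.* Take an optimal partition into exactly $k$ nonempty clusters. Singletons cost nothing, and $\sum_C(|C|-1)=n-k$. So some cluster $C$ of size $p\ge2$ satisfies $\mathrm{cost}(C)/(p-1)\ge K_k/(n-k)$.

Apply Lemma 1 to the members of $C$ with equal weights. This gives $u_i=X_i-\bar X$ with $\sum_iu_i=0$ and $\sum_i\|u_i\|^2=\mathrm{cost}(C)$. Choose $i$ with $\|u_i\|^2\ge\mathrm{cost}(C)/p$. Make $i$ a singleton, and center the rest of $C$ at the law of $\bar X-u_i/(p-1)$. The total cost drops by at least
$$\frac p{p-1}\|u_i\|^2\ge \frac{K_k}{n-k}.$$
Thus $K_{k+1}\le\frac{n-k-1}{n-k}K_k$. ∎

*Proof of Theorem 1.* Let $N=n-m+2=1+\rho_0\ge3$, and let $e$ be the expected number of empty clusters in Algorithm 1. Since $\mathbb P(C_k\ne\emptyset)\le N_k$, any set of $h$ atoms has total load at least $h-e$. Applying this to the complements of $\{j\}$ and $\{j,l\}$ gives
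$$
N_j+1\le N+e,\qquad N_j+N_l\le N+e .
$$
So Proposition 2(c) holds with $M=N+e$.

By Lemma 2, an outcome with $E$ empty clusters costs at least $K_{m-E}\ge\big(1+\frac E{N-2}\big)K_m$. Taking expectations and using Proposition 2(b) and (c),
$$
\Big(1+\frac e{N-2}\Big)K_m\ \le\ \mathcal R-\frac{\mathcal V}{N+e}\ =\ \Big(\mathcal R-\frac{\mathcal V}N\Big)+\frac{e\,\mathcal V}{N(N+e)} .
$$
Since $\mathcal V\le\mathcal R$, we have $\mathcal V/N\le(\mathcal R-\mathcal V/N)/(N-1)$. The right side above is therefore at most $\big(1+\frac e{N-2}\big)(\mathcal R-\mathcal V/N)$. Hence
$$
\mathcal R\ \ge\ K_m+\frac{\mathcal V}{1+\rho_0}.
$$
Inserting this in Proposition 2(a) gives (2).

For $\rho\ge\rho_0$, (2) shows that $K$-means solutions are minimizers. For $\rho>\rho_0$, it shows that every minimizer has $\mathcal V=0$. Each row then uses copies of a single measure, so $\mathcal F_\rho=(1+\rho)\mathcal R$ and $\mathcal R=K_m$.

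Suppose two atoms coincide. Then $K_{m-1}\le\mathcal R=K_m$, and Lemma 2 forces $K_{m-1}=0$. This is impossible when the data contain $m$ distinct measures. So the atoms are distinct and every row is binary. ∎

## C Proofs of Theorems 2 and 3

*Proof of Theorem 2.* Proposition 2(b) gives $\sum_{i,j}\Gamma_{ij}\le\mathcal R-K_m$. The hypothesis gives $\rho\mathcal R\le(1+\rho)K_m$. Hence $\sum_{i,j}\Gamma_{ij}\le K_m/\rho$.

For each $i$, the numbers $H_{ij}$ are nonnegative and sum to $n+m-2$. By Cauchy–Schwarz,
$$
\sum_j\Gamma_{ij}\ \ge\ w_i^2\,\frac{\sigma(\boldsymbol\lambda_i)-1}{n+m-2}.
$$
Sum over $i$, and note that $K_m\le\sum_iw_i^2$. ∎

To verify the tail bound stated before Theorem 2, sort $\boldsymbol\lambda$ in decreasing order. Then $f_j=\sqrt{\lambda_j(1-\lambda_j)}$ is nonincreasing, and $\lambda_j\le2f_j^2$ for $j\ge2$. Hence
$$
\sum_{j>k}\lambda_j\le2f_k\sum_{j>k}f_j\le\frac2k\Big(\sum_{j\le k}f_j\Big)\Big(\sum_{j>k}f_j\Big)\le\frac{\sigma(\boldsymbol\lambda)-1}{2k}.
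$$

*Proof of Theorem 3.* Let $y_i$ and $q_j$ be the quantile functions of $\mu_i$ and $\mathcal D_j$. Row $i$ contributes
$$\Big\|\sum_j\lambda_{ij}(q_j-y_i)\Big\|^2+\rho\sum_j\lambda_{ij}\|q_j-y_i\|^2$$
to the objective.

*Existence.* Along a minimizing sequence, we may assume that $\Lambda$ converges. An atom with positive limiting load stays bounded, so along a subsequence it converges weakly to a quantile function. For any other atom, $\lambda_{ij}(q_j-y_i)\to0$ in norm, because $\lambda_{ij}\|q_j-y_i\|^2$ is bounded. Weak lower semicontinuity of the norm now gives a minimizer.

*The atoms of a minimizer are distinct.* If two coincide, some datum differs from every atom and so has positive cost. Merging the two atoms and placing the freed one on that datum lowers the objective.

*Rounding one column.* Let $j$ be shared, and let $I=\{i:0<\lambda_{ij}<1\}$. For $i\in I$ write
$$\boldsymbol\lambda_i=\lambda_{ij}\mathbf e_j+(1-\lambda_{ij})\boldsymbol\lambda_i',\qquad \Delta_i=q_j-\sum_l\lambda'_{il}q_l .$$
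Independently for each $i\in I$, replace the row by $\mathbf e_j$ with probability $\lambda_{ij}$, and by $\boldsymbol\lambda_i'$ otherwise. In expectation $\mathcal R$ is unchanged, and the reconstruction term grows by $\sum_{i\in I}\lambda_{ij}(1-\lambda_{ij})\|\Delta_i\|^2$.

Atom $j$ is now used only by binary rows, and the set of those rows has the law of $C_j$. By Proposition 2(b), recentering this atom saves at least $(1+\rho)\sum_i\Gamma_{ij}$ in expectation. Since we started at a minimizer, some $i\in I$ satisfies
$$
H_{ij}\|\Delta_i\|^2\ \ge\ (1+\rho)\,w_{ij}^2 .
\tag{4}
$$

*Optimality of that row.* Write $\Delta=\Delta_i$, $u=q_j-y_i$ and $x=2(1-\lambda_{ij})\in(0,2)$. The derivative of the objective in the direction $\mathbf e_j-\boldsymbol\lambda_i'$ vanishes:
$$
2\langle u,\Delta\rangle-x\|\Delta\|^2+\rho\Big(\|u\|^2-\sum_l\lambda'_{il}\|q_l-y_i\|^2\Big)=0 .
$$
By Jensen's inequality, the last sum is at least $\|u-\Delta\|^2$. If $\Delta=0$, equality would hold in Jensen's inequality, and the other atoms in the row would equal $q_j$. So $\Delta\ne0$. We obtain $2(1+\rho)\langle u,\Delta\rangle\ge(\rho+x)\|\Delta\|^2$, and therefore
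$$2(1+\rho)\,w_{ij}\ge(\rho+x)\|\Delta\| .$$
Combining this with (4) and $H_{ij}=N_j-1+x$ gives
$$
N_j\ \ge\ \frac{(\rho+x)^2}{4(1+\rho)}+1-x .
$$
The right side is strictly decreasing on $[0,2]$ and equals $\rho^2/(4(1+\rho))$ at $x=2$. This proves the load bound. The sparsity bound follows because the loads sum to $n$. ∎

## D Proof of Theorem 4

### D.1 Anchored data

In both cases the data consist of one measure $\mu_0$ and $p_j$ copies of an *anchor* $A_j$, for $j=1,\dots,m$. The anchors may depend on $n$, but they converge to distinct limits. We take $\sum_jp_j=n-1$ and
$$
p_j/n\to\pi_j>0,\qquad r_j^2:=W_2^2(A_j,\mu_0)=r^2+a_j/n,
$$
for constants $r>0$ and $a_j\ge0$. Define
$$
\Phi(\mathcal D,\boldsymbol\lambda)=W_2^2\big(\mathrm{Bary}(\mathcal D,\boldsymbol\lambda),\mu_0\big)+\Psi(\boldsymbol\lambda),\qquad
\Psi(\boldsymbol\lambda)=c\sum_j\Big(a_j\lambda_j-\frac{r^2\lambda_j^2}{\pi_j}\Big).
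$$

**Lemma 3.** *Suppose $\mathcal F_\rho(\mathcal D,\Lambda)\le\inf\mathcal F_\rho+o(1)$, and let $\boldsymbol\lambda$ be the row of $\mu_0$. After relabeling the atoms, $W_2(\mathcal D_j,A_j)\to0$ for all $j$. Moreover, fix $\boldsymbol\lambda'\in\Delta^m$, and let $\mathcal D_j'$ be the point at time $s_j=\lambda_j'/(p_j+\lambda_j')$ on a geodesic from $A_j$ to $\mu_0$. Then*
$$\Phi(\mathcal D,\boldsymbol\lambda)\le\Phi(\mathcal D',\boldsymbol\lambda')+o(1).$$

*Proof.* Uniformly on $\Delta^m$,
$$
\rho\sum_jr_j^2\,\frac{p_j\lambda_j}{p_j+\lambda_j}=\rho r^2+\Psi(\boldsymbol\lambda)+o(1).
\tag{5}
$$
Use the dictionary $\mathcal D'$, the row $\boldsymbol\lambda'$ for $\mu_0$, and the row $\mathbf e_j$ for each copy of $A_j$. Then $\rho\mathcal R$ equals the left side of (5) at $\boldsymbol\lambda'$. The anchors have total reconstruction error $\sum_jp_js_j^2r_j^2=o(1)$. Hence
$$\inf\mathcal F_\rho\le\rho r^2+\Phi(\mathcal D',\boldsymbol\lambda')+o(1)=O(n).$$

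Let $\kappa_j$ be the distance from $A_j$ to the nearest atom of $\mathcal D$. Then $\rho p_j\kappa_j^2\le\mathcal F_\rho=O(n)$, so $\kappa_j\to0$. Different anchors therefore have different nearest atoms for large $n$, and we label them so that $\kappa_j=W_2(\mathcal D_j,A_j)$. By the triangle inequality,
$$
\mathcal R\ \ge\ \sum_j\big[p_j\kappa_j^2+\lambda_j(r_j-\kappa_j)^2\big]\ \ge\ \sum_jr_j^2\,\frac{p_j\lambda_j}{p_j+\lambda_j}.
$$
By (5), $\mathcal F_\rho(\mathcal D,\Lambda)\ge\rho r^2+\Phi(\mathcal D,\boldsymbol\lambda)-o(1)$. Comparing the two bounds proves the lemma. ∎

### D.2 The line

For $v$ in the unit ball of $\mathbb R^{m-1}$, let $\nu_v$ be the uniform measure on the points $3k+v_k$, for $1\le k\le m-1$. Its quantile function is affine in $v$, and $W_2^2(\nu_v,\nu_{v'})=r^2|v-v'|^2$ with $r^2=1/(m-1)$.

Let $\mu_0=\nu_0$, and let the anchors correspond to $m$ unit vectors with pairwise inner products $-1/(m-1)$. Take $\pi_j=1/m$ and $a_j=0$. Barycenters average quantile functions, so for atoms converging to the anchors,
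$$
\Phi(\mathcal D,\boldsymbol\lambda)=r^2\Big[\frac{m|\boldsymbol\lambda|^2-1}{m-1}-cm|\boldsymbol\lambda|^2\Big]+o(1).
$$
Since $(m-1)c<1$, the coefficient of $|\boldsymbol\lambda|^2$ is positive. Lemma 3 with $\boldsymbol\lambda'$ uniform shows that $\boldsymbol\lambda$ tends to the uniform vector. This proves (a).

In this example the left side of Theorem 2 is at least $(m-1-o(1))r^2$, while $\sum_iw_i^2\le\mathcal F_\rho/\rho\to r^2$. The factor $(n+m-2)/\rho$ tends to $1/c$, which can be arbitrarily close to $m-1$. So the constant in Theorem 2 is asymptotically sharp.

### D.3 The plane

We work in $\mathbb R^2\subset\mathbb R^d$. The competing atoms may be arbitrary measures on $\mathbb R^d$.

**Parameters.** Let $G=m-2$. Choose $\pi_1=\pi_2\in(c/2,1/2)$, and set
$$\gamma=\frac{c}{2\pi_1}<1,\qquad \pi_3=\dots=\pi_m=\frac{1-2\pi_1}{G}.$$
Take $p_3=\dots=p_m$. Let $a_1=a_2=0$, and let $a_j=a:=2/\pi_3+5/c$ for $j\ge3$.

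We choose $\delta\in(0,1)$ small in terms of $m$ and $c$. We then choose $L\ge12$ large in terms of $m$ and $\delta$, and finally let $n\to\infty$. Constants in $O(\cdot)$ depend only on $m$ and $c$. Put $r^2=1+\delta$.

**Data.** Place *sites* at $P_g=(gL,0)$ for $g=3,\dots,m$. For vectors $v=(v_g)$ of length at most $3$, let
$$
[v]=\frac1{2G}\sum_g\big(\delta_{P_g+v_g}+\delta_{P_g-v_g}\big).
$$
Sending all mass to nearest support points shows that
$$W_2^2([v],[v'])=\frac1G\sum_g\min_\pm|v_g\pm v'_g|^2 .$$
Define $\mu_0$, $A_1$ and $A_2$ by using, at every site, the vectors $(1,0)$, $(1,r)$ and $(1,-r)$ respectively. For $j\ge3$, define $A_j$ by using $(1+b,0)$ at site $j$ and $0$ at all other sites, where
$$b=\sqrt{1+G\delta+Ga/n}\in[1,2].$$
Then $W_2^2(A_j,\mu_0)=r^2+a_j/n$ for all $j$, as required.

**Step 1: a good dense row.** Let $\lambda'_j=\delta$ for $j\ge3$, and let $\lambda'_1=\lambda'_2=\ell:=(1-G\delta)/2\ge\delta$. The atoms $\mathcal D'_j$ of Lemma 3 arise by moving each vector $v_g$ slightly toward $(1,0)$. So $\mathcal D_1'$ and $\mathcal D_2'$ have vectors $(1,t_1)$ and $(1,-t_2)$, where $t_1,t_2\le r$ and both tend to $r$. The vectors of the other atoms are positive multiples of $(1,0)$. Their weighted sum is the same vector $(\eta,0)$ at every site, with $\delta\le\eta\le4\delta$ for large $n$.

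Consider the cost
$$\sum_j\lambda'_j|x_j-\bar x|^2=\sum_{j<l}\lambda_j'\lambda_l'|x_j-x_l|^2$$
of a tuple of support points $x_j$ of the atoms $\mathcal D_j'$. A tuple within one site costs at most $9$. A tuple meeting two sites costs at least $\delta^2(L-6)^2>9$.

Within a site, a tuple is a choice of signs. Its cost is a constant minus $|\bar x-P_g|^2$, and the constant is the same at all sites.

- If the signs of the first two atoms differ, then $|\bar x-P_g|^2\le4\ell^2r^2+\eta^2<(2\ell+\eta)^2$, because $\ell\delta<\eta$.
- If they agree, then $|\bar x-P_g|^2$ is largest exactly when all signs agree, and it is then at least $(2\ell+\eta)^2$.

So the cheapest tuples are those within one site with all signs equal. The uniform law on them is a coupling of the atoms, and it is the unique minimizing coupling. By Lemma 1, the barycenter is $[v]$ with $v_g=(2\ell+\eta,o(1))$. Its distance from $\mu_0$ is $O(\delta)+o(1)$. Hence
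$$
\Phi(\mathcal D',\boldsymbol\lambda')\le-\gamma r^2+O(\delta)+o(1).
\tag{6}
$$

**Step 2: near-minimizers reconstruct $\mu_0$ well.** Let $(\mathcal D,\boldsymbol\lambda)$ be as in Lemma 3, and let $B$ be the selected barycenter. Put $\varepsilon=\sum_{j\ge3}\lambda_j$ and $\theta=|\lambda_1-\lambda_2|$.

All atoms are at distance $r+o(1)$ from $\mu_0$. Consider the point at time $\theta$ on a geodesic from $\mu_0$ to whichever of $\mathcal D_1,\mathcal D_2$ has the larger weight. Using it as a candidate barycenter bounds the quantity $V$ in (3):
$$
V\le r^2\big[\max(\lambda_1,\lambda_2)(1-\theta)^2+(\min(\lambda_1,\lambda_2)+\varepsilon)(1+\theta)^2\big]+o(1)=r^2(1-\theta^2+2\theta\varepsilon)+o(1).
$$
By (3),
$$
W_2^2(B,\mu_0)\ge r^2(\theta^2-2\varepsilon)-o(1).
\tag{7}
$$
We have $\lambda_1^2+\lambda_2^2\le(1+\theta^2)/2$ and $r^2\le2$. With our choice of $a$, this gives $\Psi(\boldsymbol\lambda)\ge-\gamma r^2(1+\theta^2)+5\varepsilon$. Together with (7),
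$$
\Phi(\mathcal D,\boldsymbol\lambda)\ge-\gamma r^2+(1-\gamma)W_2^2(B,\mu_0)+\varepsilon-o(1).
$$
Lemma 3, (6) and (7) now show that, for large $n$,
$$
W_2^2(B,\mu_0)+\varepsilon+\theta^2=O(\delta).
\tag{8}
$$
In particular $\lambda_1,\lambda_2\ge1/3$ when $\delta$ is small.

**Step 3: good reconstruction needs every atom.** Take $(X_1,\dots,X_m)$ from Lemma 1 for $B$, and couple $Z\sim\mu_0$ optimally with $\bar X$. We have $\|\bar X-Z\|^2=O(\delta)$, $\|X_j-\bar X\|\le3$ and $W_2(\mathcal D_j,A_j)\to0$. By Markov's inequality, for $\delta$ small and $L,n$ large, the following hold together with probability greater than $1-1/(2G)$:

- $|\bar X-Z|\le1/4$;
- $|X_j-\bar X|\le L/4$ for every $j$;
- every $X_j$ is within $o(1)$ of the support of $A_j$.

Fix a site $g$. Each of the events $Z=P_g\pm(1,0)$ has probability $1/(2G)$. So the support of the coupling contains tuples $x^+$ and $x^-$ with
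$$|\bar x^\pm-(P_g\pm(1,0))|\le1/4,$$
and with every $x_j^\pm$ within $o(1)$ of a support point of $A_j$ at site $g$.

If the first two entries of such a tuple had opposite signs, the first coordinate of $\bar x^\pm-P_g$ would have absolute value at most $\theta+3\varepsilon+o(1)$. By (8) this is less than $3/4$, a contradiction. So both signs are $+$ in $x^+$, and both are $-$ in $x^-$. Thus, up to errors $o(1)$,
$$
x_1^+-x_1^-=2(1,r),\qquad x_2^+-x_2^-=2(1,-r),\qquad x_g^+-x_g^-\in\{0,\ \pm2(1+b,0)\},
$$
and $x_j^+-x_j^-=0$ for every other $j$.

The pair $\big(X_1,\sum_{j\ne1}\lambda_jX_j\big)$ is optimally coupled. Otherwise, since $\lambda_1>0$, recoupling $X_1$ would increase $\|\bar X\|^2$. That would decrease
$$\sum_j\lambda_j\|X_j-\bar X\|^2=\sum_j\lambda_j\|X_j\|^2-\|\bar X\|^2,$$
contradicting Lemma 1. Monotonicity of the support of this pair gives
$$
0\le\Big\langle x_1^+-x_1^-,\ \sum_{j\ne1}\lambda_j(x_j^+-x_j^-)\Big\rangle\le-4\delta\lambda_2+4(1+b)\lambda_g+o(1).
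$$
Since $\lambda_2\ge1/3$ and $b\le2$, we get $\lambda_g\ge\delta/9-o(1)$. This holds for every $g=3,\dots,m$. Hence, for large $n$, all $m$ entries of $\boldsymbol\lambda$ are at least $\delta/10$. ∎
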